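\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mref}{\mu^{\mathrm{ref}}}
\newcommand{\done}{\hspace*{\fill}$\square$}

\begin{document}

\begin{center}
{\LARGE\bf Multi-Dimensional Martingales\\[2mm] from Small Gradients}\\[8mm]
Claude. Autonomous unpublished manuscript\\[8mm]
\parbox{13cm}{\small
{\bf Abstract.} We give a one-page proof of Strassen's theorem: two probability
measures on $\R^n$ with finite first moments are in convex order if and only if
they are the marginals of a martingale. Convex order makes one explicit smooth
function of finitely many variables non-negative. Its gradient is therefore
small somewhere, and that gradient is exactly the error in the martingale
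constraints of an explicit coupling. A weak limit finishes the proof. No
separation, duality or selection theorem is used, and nothing is assumed about
supports or densities. We also recover Kay's approximation by exponential
kernels, and give a short proof of a version of his criterion for calibration
to finitely many option prices.}
\end{center}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

This note concerns the basic existence question of Risk Neutral pricing. Given
the joint distributions $\mu_1,\mu_2$ of $n$ tradables at two dates, is there a
martingale with these marginals? Jensen's inequality requires that every convex
payoff cost at least as much at the second date as at the first. Strassen
\cite{Strassen} showed that nothing else is required. His result is Theorem 1
of the recent paper \cite{Kay} by Kay, and our purpose is to prove it, in the
same generality, by simpler means.

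The usual proofs are separation arguments. For finite supports they go back to
Sherman and Blackwell \cite{Sherman,Blackwell}, and reduce to Farkas' lemma. The
short proof by Armbruster \cite{Armbruster} is of this type; its extension
beyond finite supports assumes bounded supports and uses the Hahn--Banach
theorem in $L^1$. The classical general proofs \cite{Strassen,CFM,FS} apply
Hahn--Banach in a space of functions or of measures. One must then represent a
functional by a kernel, or show that a set of measures is closed, and unbounded
supports need extra care (see \cite[Section 3]{ST} for an account of Strassen's
method). The theorem also follows quickly from the duality for weak transport
costs \cite{GRST}, in which case the work lies in that duality.

Kay takes a constructive route. He partitions $\R^n$ into finitely many cells
and distributes $\mu_2$ among them with exponential weights, of the kind found
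in martingale Schr\"odinger bridges \cite{NW,BBBL}. To find suitable weights he
reduces to a non-degenerate case, shows that the gradient of a log-partition
function is a diffeomorphism onto its image, and studies the boundary of that
image at infinity. The limit kernel is then assembled by diagonal extraction and
Carath\'eodory's theorem.

We keep Kay's weights and his log-partition function. The observation that
shortens the proof is that the image of the gradient need not be understood at
all. After a linear term is subtracted the function is non-negative, and a
smooth non-negative function has arbitrarily small gradients. The construction
of the martingale then rests on three facts:
\begin{itemize}
\item a coercive $C^1$ function on $\R^d$ has a minimum, where its gradient
vanishes;
\item dominated convergence;
\item the basic properties of weak convergence in Euclidean space, chiefly that
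a tight sequence of probability measures has a convergent subsequence.
\end{itemize}
Compared with the proofs above:
\begin{itemize}
\item There is no separation or minimax theorem, even in finite dimension, no
convex envelope and no measurable selection.
\item There are no reductions or cases. Unbounded, singular and degenerate
marginals are covered by the same lines.
\item Each approximate coupling comes from one unconstrained, strongly convex
minimization in finite dimension, with an explicit error bound. As in
\cite{Kay}, the final limit is along a subsequence.
\end{itemize}

The ingredients have a history. Comparing a piecewise affine function with the
maximum of its pieces is the key step of \cite{Sherman,Blackwell,CFM}. Replacing
separation by approximate critical points of a log-sum-exp function is the
device of Hiriart-Urruty's proof of Gordan's theorem, presented in
\cite[Sections 2.1--2.2]{BL}; Rogers \cite{Rogers} obtains martingale measures
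from a related minimization. Weak limits of approximate martingale couplings are
standard, see e.g.\ \cite{GO}. What we contribute is the proof of Strassen's
theorem that results from combining these with Kay's function.

The note is arranged as follows. The proof of the main result is complete at the
end of Section 3.
\begin{enumerate}
\item Statement of Theorem 1, and the easy implication.
\item The weights, the function $\Phi$, and the Main Lemma.
\item Proof of the Main Lemma and of Theorem 1.
\item An independent supplement, Theorem 2: the calibration criterion
\cite[Theorem 3]{Kay}, with two hypotheses made precise.
\end{enumerate}
\begin{itemize}
\item[A.] Convergence of the exponential kernels in the sense of the Main Lemma
of \cite{Kay}.
\end{itemize}

\textbf{Remark on notation:}
\begin{itemize}
\item For $x\in\R^n$ we put $\hat x:=(1,x)\in\R^{n+1}$. An integral of $\hat x$
records a mass and a first moment at once.
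\item Norms are Euclidean. Measures are finite Borel measures, hence Radon.
\item $\E(\Omega)$ is the space of continuous functions of at most linear growth
on $\Omega$, and $C_b(\R^n)$ that of bounded continuous functions.
\end{itemize}

\section{Strassen's Theorem over $\R^n$}

\textbf{Definition 1:} Probability measures $\mu_1,\mu_2$ on $\R^n$ with finite
first moments are in \textsl{convex order}, written $\mu_1\preceq\mu_2$, if
$\int f\,d\mu_1\le\int f\,d\mu_2$ for every convex $f:\R^n\to\R$. The integrals
may equal $+\infty$.

\textbf{Theorem 1 (Strassen):} For probability measures $\mu_1,\mu_2$ on $\R^n$
with finite first moments, the two properties below are equivalent.
\begin{itemize}
\item \textbf{Property 1:} $\mu_1\preceq\mu_2$.
\item \textbf{Property 2:} There are non-negative measures $\nu_U$ on $\R^n$,
indexed by the Borel sets $U\subset\R^n$ and countably additive in $U$, with
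\begin{align}\label{property2}
\nu_{\R^n}=\mu_2,\qquad
\int\hat y\,d\nu_U(y)=\int_U\hat x\,d\mu_1(x)\quad\text{for all }U.
\end{align}
\end{itemize}

This is the formulation of \cite{Kay}. We shall obtain
$\nu_U=\pi(U\times\cdot\,)$ for a probability measure $\pi$ on
$\R^n\times\R^n$. For $(X,Y)$ of law $\pi$, (\ref{property2}) says that $X$ has
law $\mu_1$, $Y$ has law $\mu_2$ and $\mathbb E[Y|X]=X$. The martingale kernel
$K(dy|x)$ is the conditional law of $Y$ given $X=x$.

\textbf{Proof of $2\Rightarrow1$:} Suppose first that
$f=\max(\ell_1,\dots,\ell_N)$ with $\ell_k$ affine. Take a Borel partition with
$f=\ell_k$ on $U_k$. Then
\begin{align*}
\int f\,d\mu_1=\sum_k\int_{U_k}\ell_k\,d\mu_1=\sum_k\int\ell_k\,d\nu_{U_k}
\le\sum_k\int f\,d\nu_{U_k}=\int f\,d\mu_2 .
\end{align*}
Every convex $f:\R^n\to\R$ is an increasing limit of such maxima, so monotone
convergence concludes. \done

\section{Kernel from a Log-Partition Function}

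Fix a Borel partition $U_1,\dots,U_N$ of $\R^n$. We want to cut $\mu_2$ into $N$
pieces, the $k$-th of which has nearly the same mass and first moment as
$\mu_1|_{U_k}$. For $\theta=(\theta_1,\dots,\theta_N)\in(\R^{n+1})^N$ define
\begin{align}
f_\theta(y)&:=\log\sum_{k=1}^N e^{\ip{\theta_k}{\hat y}},\qquad
q_k^\theta(y):=e^{\ip{\theta_k}{\hat y}-f_\theta(y)},\\
\Phi(\theta)&:=\int f_\theta\,d\mu_2
-\sum_{k=1}^N\int_{U_k}\ip{\theta_k}{\hat x}\,d\mu_1(x).
\end{align}
The weights $q^\theta_k$ are positive and sum to $1$, so the pieces
$q_k^\theta\mu_2$ add up to $\mu_2$ whatever $\theta$ is. We have $f_0=\log N$,
and $\nabla_{\theta_k}f_\theta(y)=q_k^\theta(y)\hat y$ is bounded in norm by the
$\mu_2$-integrable function $\|\hat y\|$. By dominated convergence $\Phi$ is
finite and $C^1$, with
\begin{align}\label{gradient}
\nabla_{\theta_k}\Phi(\theta)
=\int\hat y\,q_k^\theta(y)\,d\mu_2(y)-\int_{U_k}\hat x\,d\mu_1(x).
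\end{align}
This is the error that we want to be small.

\textbf{Main Lemma:} If $\mu_1\preceq\mu_2$, then for every $\epsilon>0$ there
is a $\theta$ with
\begin{align}\label{main}
\sum_{k=1}^N\left\|\int\hat y\,q_k^\theta(y)\,d\mu_2(y)
-\int_{U_k}\hat x\,d\mu_1(x)\right\|\le\epsilon .
\end{align}

\section{Proof of Main Lemma and of Theorem 1}\label{proof}

\textbf{Proof of Main Lemma:} The function $f_\theta$ is convex by H\"older's
inequality, and $f_\theta(x)\ge\ip{\theta_k}{\hat x}$ for every $k$. Hence
\begin{align}
\Phi(\theta)\ge\int f_\theta\,d\mu_2-\int f_\theta\,d\mu_1\ge0 .
\end{align}
So for $\delta>0$ the function $\Phi(\theta)+\delta\|\theta\|^2$ has a minimizer
$\theta$. It satisfies $\delta\|\theta\|^2\le\Phi(0)=\log N$ and
$\nabla\Phi(\theta)=-2\delta\theta$, whence
\begin{align}
\|\nabla\Phi(\theta)\|\le2\sqrt{\delta\log N}.
\end{align}
By (\ref{gradient}), the sum in (\ref{main}) is at most
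$2\sqrt{\delta N\log N}$. Take $\delta$ small. \done

\textbf{End of Proof of Theorem 1 ($1\Rightarrow2$):} Choose Borel maps
$T_m:\R^n\to\R^n$, each with finitely many values, such that $T_m(x)\to x$ for
every $x$. For instance, round the coordinates down to multiples of $1/m$ if
$\|x\|\le m$, and put $T_m(x)=0$ otherwise. For fixed $m$, let $x_1,\dots,x_N$
be the values of $T_m$. Apply the Main Lemma with $U_k=\{T_m=x_k\}$ and
$\epsilon=1/m$, and set
\begin{align}
\pi_m:=\sum_{k=1}^N\delta_{x_k}\otimes(q_k^\theta\mu_2).
\end{align}
This is a probability measure on $\R^n\times\R^n$ with second marginal $\mu_2$.
For $g\in C_b(\R^n)$, multiplying the $k$-th error in (\ref{main}) by $g(x_k)$
and summing gives
\begin{align*}
\left\|\int g(x)\,\hat y\,d\pi_m-\int g(T_m(x))\,\hat x\,d\mu_1\right\|
\le\frac{\sup|g|}{m}.
\end{align*}
By dominated convergence, therefore,
\begin{align}\label{limit}
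\int g(x)\,\hat y\,d\pi_m\longrightarrow\int g(x)\,\hat x\,d\mu_1 .
\end{align}
The first coordinate of (\ref{limit}) says that the first marginals of the
$\pi_m$ converge weakly to $\mu_1$. Both sequences of marginals are thus tight,
and so is $(\pi_m)$. A subsequence converges weakly to a probability measure
$\pi$, with second marginal $\mu_2$. The continuous function $g(x)\hat y$ is
uniformly integrable under the $\pi_m$, because $g$ is bounded and $y$ has the
same integrable law $\mu_2$ under all of them. So (\ref{limit}) yields
\begin{align*}
\int g(x)\,\hat y\,d\pi=\int g(x)\,\hat x\,d\mu_1
\qquad\text{for all }g\in C_b(\R^n).
\end{align*}
Finite signed measures that agree on $C_b(\R^n)$ are equal, so the identity also
holds for $g=1_U$. This is (\ref{property2}) for $\nu_U:=\pi(U\times\cdot\,)$.
\done

\section{Global Calibration from Incomplete Marginals}

In practice only finitely many prices are known at each maturity.
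Theorem 3 of \cite{Kay} is a counterpart of Theorem 1 for such data. We give a
direct proof which, like the previous one, does without convex envelopes.

Let $\Omega_1\subset\dots\subset\Omega_M$ be open convex subsets of $\R^n$, and
let $\mu_0$ be a probability measure with compact support in $\Omega_1$. For
each maturity $k=1,\dots,M$ we are given:
\begin{itemize}
\item a probability measure $\mref_k$ on $\Omega_k$ that charges every non-empty
open subset of $\Omega_k$;
\item a finite dimensional space of payoffs $\mathcal H_k\subset\E(\R^n)$
containing the affine functions;
\item a linear price functional $F_k$ on $\mathcal H_k$, with
$F_k[h]=\int h\,d\mu_0$ whenever $h$ is affine on $\Omega_k$.
\end{itemize}
For $h=(h_1,\dots,h_M)$ put $F[h]:=\sum_kF_k[h_k]$ and $\phi^h_{M+1}:=0$, and
define, for $x\in\Omega_k$ and $b\in\R^n$,
\begin{align}
L_k^h(x,b)&:=-\log\int e^{\ip{b}{y-x}-h_k(y)-\phi^h_{k+1}(y)}\,d\mref_k(y),\\
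\phi_k^h(x)&:=\sup_bL^h_k(x,b),\qquad G[h]:=F[h]-\int\phi_1^h\,d\mu_0 .
\end{align}
By H\"older's inequality and backward induction, $L^h_k(x,b)$ is jointly concave
in $(h,b)$, so $G$ is convex. The condition on $F_k$ says precisely that $G$ is
unchanged when a function affine on $\Omega_k$ is added to $h_k$. We fix a
complement of these functions in each $\mathcal H_k$, and regard $G$ as a
function on the direct sum $V$ of the complements.

\textbf{Definition 2:} A \textsl{strict chain} is a sequence
$\mu_0\preceq\mu_1\preceq\dots\preceq\mu_M$ of probability measures with finite
first moments, starting at the given $\mu_0$, such that for $k\ge1$ the measure
$\mu_k$ is equivalent to $\mref_k$ and
\begin{align}\label{strict}
\int u\,d\mu_{k-1}<\int u\,d\mu_k
\quad\text{for all convex non-affine }u\in\E(\Omega_k).
\end{align}

\textbf{Theorem 2 (after Kay):} $G$ is coercive on $V$ if and only if there is a
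strict chain with $F_k[h_k]=\int h_k\,d\mu_k$ for all $k$ and all
$h_k\in\mathcal H_k$. In that case $G$ attains its minimum.

\textbf{Remark:} The statement differs from the wording of \cite{Kay} in two
points. The inclusions between the $\Omega_k$, without which no strict chain
exists, are part of our setting. Also, the statement there tests (\ref{strict})
on functions convex on all of $\R^n$, while its proof applies the inequality to
functions convex only on $\Omega_k$. We use the latter class, and do not claim
the ``if'' part for the former. The classes agree when $\Omega_k=\R^n$.

\subsection{Coercivity and Arbitrage}

We need one estimate. Let $C,Q\subset\Omega_k$ be compact, with $C$ in the
interior of $Q$. There are $\delta,c>0$, independent of $h$, with
\begin{align}\label{estimate}
L^h_k(x,b)\le\sup_Q\,(h_k+\phi^h_{k+1})-\delta\|b\|-\log c
\qquad(x\in C,\ b\in\R^n).
\end{align}
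Indeed, let $Q$ contain the $3\delta$-neighbourhood of $C$. Cover the compact
set $\{x+2\delta v:x\in C,\ \|v\|=1\}$ by finitely many open balls of radius
$\delta/2$ centred in it, and let $c$ be the least of their masses. For any
$x\in C$ and $b$ we have $\ip{b}{y-x}\ge\delta\|b\|$ on one of these balls.
Restricting the integral to that ball gives (\ref{estimate}).

By backward induction, $\phi_k^h\le\mathrm{const}\cdot(1+\|h\|)$ on each compact
subset of $\Omega_k$. Thus $\phi^h_k$, a supremum of affine functions, is finite
and convex on $\Omega_k$ or identically $-\infty$. In particular $G>-\infty$.
The choice $b=0$ gives $\phi^0_k\ge0$, so $G[0]$ is finite.

\textbf{Definition 3:} An \textsl{arbitrage} is an $h\in V\setminus\{0\}$
together with convex functions $u_k:\Omega_k\to\R$, and $u_{M+1}=0$, such that
\begin{align}\label{arbitrage}
u_k\le h_k+u_{k+1}\ \text{ on }\Omega_k\quad(1\le k\le M),\qquad
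F[h]\le\int u_1\,d\mu_0 .
\end{align}

\textbf{Proposition 1:} $G$ is lower semicontinuous. It is coercive if and only
if there is no arbitrage.

\textbf{Proof:} Let $h^j\to h$. We claim that
$\limsup_j\phi_k^{h^j}(x)\le\phi_k^h(x)$ on $\Omega_k$, and argue by backward
induction. If the left side is not $-\infty$, pass to a subsequence realizing
it. Points $b_j$ maximizing $L_k^{h^j}(x,\cdot)$ up to $1/j$ are bounded by
(\ref{estimate}), so we may assume $b_j\to b$. Fatou's lemma and the induction
hypothesis give $\limsup_jL_k^{h^j}(x,b_j)\le L^h_k(x,b)$, proving the claim.
Fatou's lemma on the compact support of $\mu_0$ now gives
$\liminf_jG[h^j]\ge G[h]$.

Given an arbitrage and $r>0$, take for $b$ a subgradient of $ru_k$ at $x$. This
shows by backward induction that $\phi_k^{rh}\ge ru_k$. So $G[rh]\le0$ for all
$r>0$, and $G$ is not coercive.

Conversely, let $G[r_jh^j]$ be bounded above, where $r_j\to\infty$ and
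$h^j\to h$ with $\|h\|=1$. Put $u_k:=\limsup_j\phi_k^{r_jh^j}/r_j$. Each $u_k$
is convex with values in $[-\infty,\infty)$, hence finite and continuous on
$\Omega_k$ or identically $-\infty$. Fatou's lemma gives
$F[h]\le\int u_1\,d\mu_0$, so $u_1$ is finite. Apply (\ref{estimate}) to a small
cube $Q$ centred at $x\in\Omega_k$. Since a convex function on $Q$ is largest at
a vertex,
\begin{align*}
u_k(x)\le\max_Qh_k+\max\{u_{k+1}(z):z\text{ a vertex of }Q\}.
\end{align*}
Hence all the $u_k$ are finite, and shrinking $Q$ gives (\ref{arbitrage}). \done

\subsection{Proof of Theorem 2}

A coercive $G$ attains its minimum by lower semicontinuity.

\textbf{If:} Suppose there were an arbitrage. Each $u_k$ lies between an affine
function and $h_k+\dots+h_M$, so $u_k\in\E(\Omega_k)$. Then
\begin{align*}
F[h]\ge\sum_{k=1}^M\int(u_k-u_{k+1})\,d\mu_k
=\int u_1\,d\mu_0+\sum_{k=1}^M\int u_k\,d(\mu_k-\mu_{k-1})\ge F[h].
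\end{align*}
Equality in the last step makes every $u_k$ affine, by (\ref{strict}). Equality
in the first gives $h_k=u_k-u_{k+1}$ $\mu_k$-almost everywhere, hence on
$\Omega_k$ by continuity. So $h=0$, a contradiction. By Proposition 1, $G$ is
coercive.

\textbf{Only If:} Multiply each $\mref_k$ by $e^{-\|y\|^2}$ and normalize. This
changes neither the strict chains nor the arbitrages, so $G$ stays coercive. We
first construct, for every $h\in V$, a strict chain with
\begin{align}\label{cheap}
\sum_{k=1}^M\int h_k\,d\mu_k\le\int\phi_1^h\,d\mu_0 .
\end{align}
Taking $b=0$ shows by backward induction that each $\phi_k^h$ is bounded below.
Hence $L^h_k$ is finite, smooth, and strictly concave in $b$. By
(\ref{estimate}) it has a unique maximizer $b_k(x)$, which is locally bounded
and therefore continuous in $x$. Define
\begin{align*}
K_k(dy|x):=e^{\phi_k^h(x)+\ip{b_k(x)}{y-x}-h_k(y)-\phi^h_{k+1}(y)}\,d\mref_k(y).
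\end{align*}
This measure has mass $1$ by the definition of $\phi^h_k$, has mean $x$ by the
first order condition, and is equivalent to $\mref_k$. Let
$\mu_k:=\int K_k(\cdot|x)\,d\mu_{k-1}(x)$. For $s\ge0$, Jensen's inequality for
the exponential gives
\begin{align*}
\int\big(s\|y\|+h_k(y)+\phi^h_{k+1}(y)\big)K_k(dy|x)
\le\phi_k^h(x)+\log\int e^{s\|y\|}\,d\mref_k(y).
\end{align*}
Integrate against $\mu_{k-1}$, starting from $\phi_1^h\in L^1(\mu_0)$. With $s$
large, induction on $k$ shows that $\|y\|$ and $\phi^h_{k+1}$ are
$\mu_k$-integrable. With $s=0$, the inequalities add up to (\ref{cheap}). Convex
order follows from Jensen's inequality for $K_k(\cdot|x)$. So does
(\ref{strict}), since a non-affine convex function on $\Omega_k$ exceeds each of
its supporting affine functions on a non-empty open set.

The functionals $h\mapsto\sum_k\int h_k\,d\mu_k$ of all strict chains thus form
a non-empty convex subset $P$ of the finite dimensional space $V^*$. If
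$F\notin P$, a separating hyperplane gives $h\ne0$ with $F[h]\le p[h]$ for all
$p\in P$. Then (\ref{cheap}), applied to $rh$, yields $G[rh]\le0$ for all $r>0$,
contradicting coercivity. So some strict chain reproduces $F$ on $V$. It also
prices the affine payoffs correctly, because its mean is constant. \done

\section{Conclusion}

The hard half of Strassen's theorem comes down to the inequality $\Phi\ge0$, the
formula (\ref{gradient}) for $\nabla\Phi$, and one weak limit. The saving comes
from never solving the discretized constraints exactly. An exact solution may
require infinite multipliers, but a limit over partitions has to be taken
anyway, and it absorbs the error at no extra cost.

\appendix
\section{Convergence of the Exponential Kernels}

The Main Lemma of \cite{Kay} adds to Theorem 1 that $\nu_U$ is a limit of
exponential kernels, for all Borel sets $U$ at once. Our construction gives this
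as well.

\textbf{Proposition 2:} If $\mu_1\preceq\mu_2$, there are a family $\nu_U$ as in
Property 2 and simple functions $a_m:\R^n\to\R$, $b_m:\R^n\to\R^n$ such that the
measures
\begin{align*}
d\nu_{m,U}(y):=\frac{\int_Ue^{a_m(x)+\ip{b_m(x)}{y}}\,d\mu_1(x)}
{\int_{\R^n}e^{a_m(x)+\ip{b_m(x)}{y}}\,d\mu_1(x)}\,d\mu_2(y)
\end{align*}
satisfy $\int f\,d\nu_{m,U}\to\int f\,d\nu_U$ for all Borel $U$ and all
$f\in\E(\R^n)$.

\textbf{Proof:} In Section \ref{proof}, first change each $T_m$ on a
$\mu_1$-null set so that all $p_k:=\mu_1(U_k)$ are positive. The argument there
is unaffected. We work along the subsequence with $\pi_m\to\pi$. On $U_k$ put
$(a_m,b_m):=\theta_k-(\log p_k,0)$. Then
\begin{align*}
\nu_{m,U}=\sum_kc_k\,q_k^\theta\mu_2,\qquad c_k:=\mu_1(U\cap U_k)/p_k\in[0,1].
\end{align*}
Both $\nu_{m,U}$ and $\nu_U$ are dominated by $\mu_2$, so by truncation and
scaling we may assume $|f|\le1$. Given $\eta>0$, choose a continuous
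$g:\R^n\to[0,1]$ with $\int|1_U-g|\,d\mu_1\le\eta$. By the first coordinate of
(\ref{main}),
\begin{align*}
\left|\int f\,d\nu_{m,U}-\int g(x)f(y)\,d\pi_m\right|
&\le\sum_k|c_k-g(x_k)|\int q_k^\theta\,d\mu_2\\
&\le\frac1m+\int|1_U-g\circ T_m|\,d\mu_1 .
\end{align*}
The right side has limit at most $\eta$. Moreover $\int g(x)f(y)\,d\pi_m$ tends
to $\int g(x)f(y)\,d\pi$, which is within $\eta$ of $\int f\,d\nu_U$. Let
$\eta\to0$. \done

\end{document}
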